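# Dimension-Free Zeroth-Order Min-Max Optimisation for Nonconvex-Nonconcave Functions: The Optimal Rate Is $\epsilon^{-4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order minimisation escapes the ambient dimension when the Hessian has low effective dimension. This study determines what happens for NonConvex-NonConcave (NC-NC) min-max problems. Let the objective be $L$-smooth, with a weak Minty solution within distance $D$ of the starting point. Its effective dimension $r$ measures each player's own curvature in trace norm and the coupling between the players in Frobenius norm. We show that a normalised zeroth-order extragradient method finds an $\epsilon$-stationary point with $\mathcal O(r(LD/\epsilon)^4)$ function values in every dimension. We then prove that in high dimension no randomised algorithm improves on this by more than logarithmic factors, even with exact values and an exact Minty solution. The same task takes $\mathcal O((LD/\epsilon)^2)$ gradients, and its minimisation counterpart takes $\mathcal O(r(LD/\epsilon)^2)$ values. Dimension-free NC-NC min-max optimisation is therefore possible, but it squares the dependence on the accuracy.

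## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) and adversarial training (Madry et al., 2018) lead to min-max problems with neither convexity nor concavity. Without further structure, finding a stationary point of such a problem can take exponentially many queries (Bernasconi et al., 2026). A widely used remedy is the weak Minty Variational Inequality (MVI), under which an extragradient method needs $\mathcal O(\epsilon^{-2})$ gradients (Diakonikolas et al., 2021).

When the objective is a black box, one turns to Zeroth-Order (ZO) methods. Farzin et al. (2025) proved that a batched Gaussian ZO extragradient method finds an $\epsilon$-stationary point under the weak MVI with $\mathcal O(\epsilon^{-4})$ function values. The dimension $d$ enters their bound through the variance of the gradient estimator, which equals $(d+1)|\nabla f|^2$ already for linear $f$.

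In minimisation, the factor $d$ can be replaced by an effective dimension of the Hessian (Malladi et al., 2023; Yue et al., 2023). Most of the estimator's noise falls in directions where $f$ hardly changes, and $f$ is itself the measure of progress. Under a Minty condition, progress is measured by the distance to the solution, which registers noise in all $d$ directions. In this paper, we ask whether the dimension can still be removed, and at what cost.

### 1.1 Contributions

We consider the possibly NC-NC problem
$$\min_{x\in\mathbb R^n}\ \max_{y\in\mathbb R^m}\ f(x,y),\qquad d=n+m,$$
and write $K=(LD/\epsilon)^2$.

Theorem 1 shows that $\mathcal O(rK^2)$ function values suffice, whatever $d$ is. It requires neither a Lipschitz objective nor bounded estimator variance. The proof replaces the distance to the solution by a relative entropy. Isotropic noise then costs something only when the iteration contracts volume, and $r$ bounds this contraction.

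Theorem 2 shows that every randomised algorithm needs $rK^2/\operatorname{polylog}(rK)$ exact values when $n,m\ge rK^2$. The exponent four, which arises from batching in Farzin et al. (2025), is thus optimal for dimension-free methods. In particular, the rule that a gradient costs $\mathcal O(r)$ function values fails for NC-NC min-max problems. To our knowledge, these are the first upper and lower bounds in terms of an effective dimension under a Minty-type condition.

### 1.2 Related work

**ZO min-max optimisation:** Gaussian estimators (Nesterov & Spokoiny, 2017) have been analysed for nonconvex-strongly concave problems (Wang et al., 2023) and under the weak MVI (Farzin et al., 2025). The resulting evaluation counts grow with $d$. The same is true of the ellipsoid method of Anagnostides et al. (2025) for Minty problems, whose dependence on $1/\epsilon$ is polylogarithmic.

**Effective dimension:** For minimisation, a pointwise trace-norm bound on the Hessian gives $\mathcal O(rK)$ evaluations; see Peng et al. (2026) and the references there. That paper also proves a matching lower bound in terms of the initial function gap. These upper bounds rest on the descent lemma.

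**Lower bounds:** Xia & Yuan (2026) prove an exact-value bound of order $d\epsilon^{-2}$ for smooth minimisation, and Zhang et al. (2026) treat Lipschitz convex functions. Our construction uses the fixed-point bound of Babichenko (2016). Lemma 5 adapts the min-max hardness constructions of Bernasconi & Castiglioni (2026) and Bernasconi et al. (2026). The device of using many copies with graded quadratic terms is theirs, and we give a full proof of the smooth unconstrained version that we need. Chains of linear constraints are familiar from first-order lower bounds (Ouyang & Xu, 2021). What is new here is the use of a very weak random chain to give a hard game a Minty solution.

**Entropy and comparisons:** The identity behind Lemma 1 is of the type introduced by Jarzynski (1997) and Neal (2001). Estimating a normalised gradient from signs of differences is standard in comparison-based optimisation (Saha et al., 2021).

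**Outline:** Section 2 states the problem and the algorithm. Section 3 presents the results, Section 4 gives an example, and Section 5 concludes. The proofs are in the appendices.

**Notation:** We write $z=(x,y)$ and $|\cdot|$ for the Euclidean norm. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Relative entropy is denoted by $\mathrm{KL}$. The letter $C$ denotes absolute constants that may change between occurrences. We fix a smooth nondecreasing function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$ and $\vartheta'\le2$.

## 2 Preliminaries, Problem of Interest, and Algorithm

### 2.1 Preliminaries and Problem of Interest

Let $f$ be twice continuously differentiable with $\|\nabla^2f\|\le L$. Let $J$ reverse the sign of the maximiser's coordinates, and set
$$F=J\nabla f=(\nabla_xf,-\nabla_yf).$$
A point $z$ is *$\epsilon$-stationary* if $|F(z)|\le\epsilon$.

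**Definition 1** (Weak Minty solution; Diakonikolas et al., 2021). A point $z^*$ is a *weak Minty solution* if, for some $\rho\in[0,\frac1{8L})$,
$$\langle F(z),z-z^*\rangle+\tfrac\rho2|F(z)|^2\ge0\qquad\text{for all }z\in\mathbb R^d.$$
It is a *Minty solution* if this holds with $\rho=0$.

**Definition 2** (Effective dimension). For $r\ge1$, the function $f$ has *effective dimension at most $r$* if, at every point,
$$\|\nabla^2_{xx}f\|_{\rm tr}+\|\nabla^2_{yy}f\|_{\rm tr}\le rL,\qquad \|\nabla^2_{xy}f\|_F^2\le rL^2. \tag{1}$$

Condition (1) always holds with $r=d$. It follows from the usual condition $\|\nabla^2f\|_{\rm tr}\le rL$, and coincides with it when there is no maximiser. It implies
$$|\operatorname{tr}\nabla^2f|\le rL,\qquad|\operatorname{tr}\mathrm DF|\le rL,\qquad\|\mathrm DF\|_F^2\le3rL^2, \tag{2}$$
where $\mathrm DF$ is the Jacobian of $F$. Let $\mathcal F(L,D,r)$ be the class of functions that satisfy (1) and have a weak Minty solution with $|z^*|\le D$.

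**Problem 1.** Let $L,D,r,\epsilon$ be given, with $K=(LD/\epsilon)^2\ge1$. Using only exact values of $f\in\mathcal F(L,D,r)$, return an $\epsilon$-stationary point with probability at least $2/3$.

Algorithms may be randomised and adaptive, and may query or return any point of $\mathbb R^d$. Their cost is the worst-case number of evaluations.

### 2.2 The Normalised Zeroth-Order Extragradient Algorithm

Algorithm 1 keeps the batched extrapolation step of Farzin et al. (2025). It starts from a random point, and its second step uses only signs, so that the noise level of this step does not depend on the iterate.

> **Algorithm 1: Normalised ZO-EG**
>
> **Input:** step length $\gamma$, number of iterations $N$, batch size $t$, smoothing parameter $\mu$.
>
> 1. Set $\sigma^2=\pi\gamma^2/(2t)$ and sample $z_0\sim\mathcal N(0,N\sigma^2\mathbf I)$.
> 2. For $k=0,\dots,N-1$:
>    - Sample independent $u_1,\dots,u_t\sim\mathcal N(0,\mathbf I)$ and set $a_i=(f(z_k+\mu u_i)-f(z_k))/\mu$.
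>    - Set $\hat z_k=z_k-\frac1{2Lt}\sum_ia_iJu_i$ and $\nu_k=(\frac1t\sum_ia_i^2)^{1/2}$.
>    - Sample fresh $u_1,\dots,u_t$. Set $\varsigma_i=1$ if $f(\hat z_k+\mu u_i)\ge f(\hat z_k)$, and $\varsigma_i=-1$ otherwise.
>    - Set $z_{k+1}=z_k-\frac\gamma t\sqrt{\pi/2}\,\sum_i\varsigma_iJu_i$.
> 3. Return the point $z_k$, $k<N$, with the smallest $\nu_k$.

## 3 Main Results

Section 3.1 analyses Algorithm 1, and Section 3.2 shows that it is optimal up to logarithmic factors. The lemmas are proved in Appendix A and the theorems in Appendix B.

### 3.1 A Dimension-Free Upper Bound

The first lemma concerns any map that moves points towards $z^*$ and is followed by nearly Gaussian noise.

**Lemma 1.** *Let $T$ be a $C^1$ diffeomorphism of $\mathbb R^d$ such that, for all $z$,*
$$\log\det\mathrm DT(z)\ge-\kappa_1,\qquad\Gamma(z):=|z-z^*|^2-|T(z)-z^*|^2\ge0.$$
*Let $(z_k)$ be a Markov chain with $z_0\sim\mathcal N(0,N\sigma^2\mathbf I)$. Suppose that its transition law from every $z$ has relative entropy at most $\kappa_2$ with respect to $\mathcal N(T(z),\sigma^2\mathbf I)$. Then*
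$$\frac1N\sum_{k=0}^{N-1}E\,\Gamma(z_k)\le\frac{2|z^*|^2}N+4N\sigma^2(\kappa_1+\kappa_2).$$

The usual expansion of $E|z_k-z^*|^2$ would produce a noise term of order $d\sigma^2$. Lemma 1 replaces $d$ by $N(\kappa_1+\kappa_2)$.

From now on, let
$$\gamma=\frac\epsilon{64L},\qquad0<\mu\le\frac\epsilon{Lt^2(d+6)^{3/2}}. \tag{3}$$
Define $\omega$ on $[0,\infty)$ by $\omega'(s)=\vartheta(16s/\epsilon-1)$ and $\omega(\epsilon/8)=\epsilon/8$. Then $\omega(s)\ge\max\{s,\epsilon/16\}$, and $\omega(s)=s$ for $s\ge\epsilon/8$. We apply Lemma 1 to the normalised extragradient map
$$T(z)=z-\gamma\frac{V(z)}{\omega(|V(z)|)},\qquad V(z)=F\Big(z-\frac{F(z)}{2L}\Big). \tag{4}$$

**Lemma 2.** *Let $f\in\mathcal F(L,D,r)$. The map (4) is a $C^1$ diffeomorphism with $\log\det\mathrm DT\ge-2r$ and $\Gamma\ge0$. Moreover, $\Gamma(z)\ge2\gamma^2$ whenever $|F(z)|>\epsilon/4$.*

**Lemma 3.** *Let $f\in\mathcal F(L,D,r)$ and $|F(z)|>\epsilon/4$. In Algorithm 1 with (3), the law of $z_{k+1}$ given $z_k=z$ has relative entropy at most $C_0r$ with respect to $\mathcal N(T(z),\sigma^2\mathbf I)$. Here $C_0$ is an absolute constant.*

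**Theorem 1.** *Run Algorithm 1 with (3), $N=\lceil10D^2/\gamma^2\rceil$ and $t=\lceil100(C_0+2)rN\rceil$. In every dimension, it solves Problem 1 in $\mathcal O(K)$ iterations using*
$$2N(t+1)=\mathcal O\Big(\frac{rL^4D^4}{\epsilon^4}\Big)$$
*function values.*

A proof of Theorem 1 is given in Appendix B.

**Remark 1.** The iterates need not approach $z^*$. Already $|z_0|$ is of order $(\epsilon/L)\sqrt{d/r}$, which is unbounded as $d$ grows.

### 3.2 A Matching Lower Bound

The construction has two ingredients. The first is a small game whose stationary points are hard to find. It rests on the following published result, which extends the deterministic bound of Hirsch et al. (1989).

**Lemma 4** (Babichenko, 2016). *There are absolute constants $\lambda_0\ge1$ and $\epsilon_0,c_0\in(0,1)$ such that the following holds for all large $b$. Suppose that a randomised algorithm queries a map $\Phi:[0,1]^b\to[0,1]^b$ that is $\lambda_0$-Lipschitz in $\|\cdot\|_\infty$. If, for every such map, it finds a point $a$ with $\|\Phi(a)-a\|_\infty\le\epsilon_0$ with probability at least $1/2$, then it makes at least $2^{c_0b}$ queries in the worst case.*

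We call such a point an *$\epsilon_0$-fixed point*. Below, $s=(s',s'')$, where $s'$ belongs to the minimiser and $s''$ to the maximiser.

**Lemma 5.** *There is an absolute constant $c_1$ with the following property. Let $b\ge2$ and $B=b^{c_1}$. There exist $n_g\le B$ and a smooth convex function $P\ge0$ on $\mathbb R^{n_g}$, with $P(0)=0$ and $\|\nabla^2P\|_{\rm tr}\le B$, such that every $\Phi$ as in Lemma 4 has an associated smooth function $g$ on $\mathbb R^{n_g}\times\mathbb R^{n_g}$ satisfying:*

1. *The quantities $|g|$, $|\nabla g|$, $|\langle J\nabla g(s),s\rangle|$ and $\|\nabla^2g\|_{\rm tr}$ are everywhere at most $B$.*
2. *A value of $g$ can be computed from at most $B$ values of $\Phi$.*
3. *From any $(1/B)$-stationary point of $g(s)+P(s')-P(s'')$, an $\epsilon_0$-fixed point can be computed with at most $B$ values of $\Phi$.*

The second ingredient is a direction that function values cannot locate. Let $A_1,\dots,A_\ell$ be independent $w\times w$ matrices with independent $\mathcal N(0,1/w)$ entries. Fix a unit vector $q_0$ and set
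$$q_i=A_iq_{i-1},\qquad p_\ell=q_\ell,\qquad p_{i-1}=A_i^\top p_i.$$

**Lemma 6.** *Let $C\ell^3\le w\le2^\ell$, with $C$ sufficiently large. In each of at most $w/16$ rounds, an adaptive randomised procedure selects a vector $v\in\mathbb R^w$ and one linear functional of each $A_i$, and then learns the $\ell$ values. With probability at least $9/10$, for all $i$ and all selected $v$,*
$$\|A_i\|\le3,\qquad\tfrac12\le|q_i|^2\le2,\qquad|p_i|^2\le20\ell, \tag{5}$$
$$|\langle v,q_\ell\rangle|\le7|v|\sqrt{\ell/w}. \tag{6}$$

We use these matrices to form a bilinear game whose Minty product $\langle F(z),z-z^*\rangle$ is large unless $z$ has moved along $q_\ell$. This surplus absorbs the Minty violations of $g$. We switch $g$ off only where the surplus starts to run out. An algorithm must then either solve the small game or locate $q_\ell$. A coupling of strength roughly $L/K$ provides enough surplus, so (1) permits a width $w$ of roughly $rK^2$.

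**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Let $r\ge1$ and $\ell=\lceil\log_2(4rK^2)\rceil$, and suppose that $K\ge\ell^c$ and $n,m\ge rK^2$. Every randomised algorithm for Problem 1 needs at least*
$$\frac1{\ell^c}\cdot\frac{rL^4D^4}{\epsilon^4}$$
*function values. This remains true if $f$ is promised to be infinitely differentiable and to have a Minty solution with $|z^*|\le D$.*

A proof of Theorem 2 is given in Appendix B. Together, the two theorems give the following.

**Corollary 1.** *Under the hypotheses of Theorem 2, the query complexity of Problem 1 is $r(LD/\epsilon)^4$ up to factors polylogarithmic in $rLD/\epsilon$.*

**Remark 2.** Theorem 1 also covers the smaller class defined by $\|\nabla^2f\|_{\rm tr}\le rL$. Theorem 2 uses the fact that (1) measures the coupling in Frobenius norm, and we do not claim optimality on that smaller class.

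## 4 An Example

Let $U_1$ and $U_2$ each have $k$ orthonormal rows, and consider
$$f(x,y)=\phi\big(U_1(x-x^*),U_2(y-y^*)\big)+\langle x-x^*,A(y-y^*)\rangle,\qquad\|A\|_F\le L/2.$$
Suppose that $\|\nabla^2\phi\|\le L/2$ and that the origin is a Minty solution for $\phi$. One NC-NC choice is $\phi(a,a')=\frac L4\log\frac{1+|a|^2}{1+|a'|^2}$.

The bilinear term contributes zero to the Minty product, so $(x^*,y^*)$ is a Minty solution for $f$. Condition (1) holds with $r=k$. Algorithm 1 therefore uses $\mathcal O(kK^2)$ values without knowing $U_1$, $U_2$ or $A$. The matrix $A$ may have full rank, so $f$ need not depend on only a few directions.

## 5 Conclusion and Future Research Directions

Under the weak MVI, low effective dimension makes the number of evaluations independent of the ambient dimension. The optimal rate is $r\epsilon^{-4}$ up to logarithms, compared with $r\epsilon^{-2}$ for minimisation. It remains open to determine the complexity when $d<rK^2$, and when the whole Hessian is bounded in trace norm. Constrained problems also need a new argument, because a projection collapses volume and Lemma 1 no longer applies.

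## References

- I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
- M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. Preprint, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
- J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
- A. A. Farzin, Y.-M. Pun, P. Braun, A. Lesage-Landry, Y. Diouane, I. Shames. Min-max optimisation for nonconvex-nonconcave functions using a random zeroth-order extragradient algorithm. arXiv:2504.07388, 2025.
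- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- R. Neal. Annealed importance sampling. *Stat. Comput.*, 2001.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
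- A. Saha, T. Koren, Y. Mansour. Dueling convex optimization. *ICML*, 2021.
- Z. Wang, K. Balasubramanian, S. Ma, M. Razaviyayn. Zeroth-order algorithms for nonconvex-strongly-concave minimax problems with improved complexities. *J. Global Optim.*, 2023.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.
- H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Complementary Lemmas and Their Proofs

We use four standard facts, in which $\xi\sim\mathcal N(0,\mathbf I)$.

- **Gaussian Poincaré inequality.** For a Lipschitz $C^1$ map $H$, we have $E|H(\xi)-EH(\xi)|^2\le E\|\mathrm DH(\xi)\|_F^2$.
- **Donsker–Varadhan inequality.** For $Z$ bounded below, $E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^Z$.
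- **Entropy power inequality.** Let $Y_i$ be i.i.d. with a density and finite second moment. The differential entropy of $t^{-1/2}\sum_{i\le t}Y_i$ is at least that of $Y_1$.
- **Gaussian norms.** For $p\ge2$, we have $E|\xi|^p\le(d+p)^{p/2}$. A $w\times w$ matrix with independent $\mathcal N(0,1/w)$ entries has norm above $3$ with probability at most $e^{-w/2}$.

**Lemma 7.** *Under (1), for all $z$ and $s\ge0$, we have $E|F(z+s\xi)-F(z)|^2\le7rL^2s^2$.*

*Proof.* By the Poincaré inequality and (2), the variance is at most $3rL^2s^2$. For the bias, let $e(z)=Ef(z+s\xi)-f(z)$. The heat equation and (2) give $|e|\le rLs^2/2$. Since $\nabla e$ is $2L$-Lipschitz,
$$|EF(z+s\xi)-F(z)|^2=|\nabla e(z)|^2\le4L\,(e(z)-\inf e)\le4rL^2s^2.\qquad\square$$

**Proof of Lemma 1.** Let $\varphi_k$ be the density of $\mathcal N(z^*,(N+k)\sigma^2\mathbf I)$, and define
$$\Lambda_k(z)=\frac{\varphi_k(T(z))\det\mathrm DT(z)}{\varphi_k(z)}.$$
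Let $\mathbb Q$ be the law of the chain $(z_0,\dots,z_N)$ that starts from $\varphi_0$ and has transitions $\mathcal N(T(z),\sigma^2\mathbf I)$. For measurable $\psi\ge0$, a change of variables gives
$$\int\varphi_k(z)\Lambda_k(z)\,E\psi(T(z)+\sigma\xi)\,dz=\int\varphi_k(z')\,E\psi(z'+\sigma\xi)\,dz'=\int\varphi_{k+1}\psi.$$
By induction, $E_{\mathbb Q}[\psi(z_k)\prod_{j<k}\Lambda_j(z_j)]=\int\varphi_k\psi$. In particular, $E_{\mathbb Q}\prod_{k<N}\Lambda_k(z_k)=1$.

Let $\mathbb P$ be the law of the given chain. The Donsker–Varadhan inequality and the chain rule for relative entropy yield
$$\sum_{k<N}E_{\mathbb P}\log\Lambda_k(z_k)\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{|z^*|^2}{2N\sigma^2}+N\kappa_2.$$
For $k<N$, we have $\log\Lambda_k\ge\Gamma/(4N\sigma^2)-\kappa_1$. Substituting this bound proves the lemma. $\square$

**Proof of Lemma 2.** Write $F=F(z)$, $V=V(z)$ and $\eta=\gamma/\omega(|V|)\le1/(4L)$. Since $|V-F|\le|F|/2$, we have $|F|/2\le|V|\le3|F|/2$ and
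$$2\langle V,F\rangle\ge|V|^2+\tfrac34|F|^2\ge\tfrac43|V|^2.$$
The weak MVI at $z-F/(2L)$ now gives
$$\langle V,z-z^*\rangle\ge\frac{\langle V,F\rangle}{2L}-\frac\rho2|V|^2\ge\frac{|V|^2}{4L}.$$
Hence
$$\Gamma(z)=2\eta\langle V,z-z^*\rangle-\eta^2|V|^2\ge\frac{\eta|V|^2}{4L}\ge0.$$
If $|F|>\epsilon/4$, then $\omega(|V|)=|V|>\epsilon/8$, so $\Gamma(z)\ge\gamma\epsilon/(32L)=2\gamma^2$.

Next, $\mathrm DV=\mathrm DF(z-\frac F{2L})\,(\mathbf I-\frac{\mathrm DF(z)}{2L})$. By (2),
$$\|\mathrm DV\|\le\tfrac32L,\qquad|\operatorname{tr}\mathrm DV|\le\tfrac52rL,\qquad\|\mathrm DV\|_F^2\le\tfrac{27}4rL^2.$$
We have $\mathrm DT=\mathbf I-M$ with $M=\eta(\mathbf I-\beta ee^\top)\mathrm DV$. Here $e$ is a unit vector parallel to $V$, and $\beta=|V|\omega'(|V|)/\omega(|V|)\in[0,1]$. Therefore
$$\|M\|\le\tfrac38,\qquad|\operatorname{tr}M|\le r,\qquad\|M\|_F^2\le r/2.$$
Thus $T$ is the identity minus a $C^1$ contraction, and so is a diffeomorphism. Since $|\operatorname{tr}M^j|\le\|M\|_F^2\|M\|^{j-2}$ for $j\ge2$,
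$$\log\det\mathrm DT=-\sum_{j\ge1}\frac{\operatorname{tr}M^j}j\ge-2r.\qquad\square$$

**Proof of Lemma 3.** We keep the notation $F,V$, and note that $T(z)=z-\gamma V/|V|$.

*The extrapolation.* The vectors $v_i=Ju_i$ are standard Gaussian, and $|a_i-\langle F,v_i\rangle|\le\mu L|v_i|^2/2$. Let $e=F/|F|$ and $X=\sum_i\langle e,v_i\rangle^2\sim\chi^2_t$. Splitting each $v_i$ along $e$ and its orthogonal complement gives
$$\frac1t\sum_i\langle F,v_i\rangle v_i=\frac XtF+\frac{|F|\sqrt X}t\big(\xi-\langle\xi,e\rangle e\big),$$
where $\xi$ is standard Gaussian and independent of $X$. Consequently,
$$\hat z_k=z-\frac F{2L}-\frac{|F|\sqrt X}{2Lt}\,\xi+\mathcal E,$$
where, by (3) and $|F|>\epsilon/4$,
$$E|\mathcal E|^2\le\frac3{4L^2}\Big(\frac{2|F|^2}t+\frac{|F|^2}t+\frac{\mu^2L^2(d+6)^3}4\Big)\le\frac{C|F|^2}{L^2t}.$$
Use Lipschitz continuity to remove $\mathcal E$, and apply Lemma 7 conditionally on $X$. With $\hat F=F(\hat z_k)$, and since $|F|\le2|V|$, this gives
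$$E|\hat F-V|^2\le Cr|V|^2/t. \tag{7}$$

*The shape of the update.* Condition on $\hat z_k$. Let $Y_i=\varsigma_iJu_i$ and $\bar Y=EY_1$, so that $|\bar Y|\le1$. Since $Y_i=\pm Ju_i$, its density is at most twice the standard Gaussian density. Hence
$$\mathrm{KL}\big(Y_1-\bar Y\,\|\,\mathcal N(0,\mathbf I)\big)=\mathrm{KL}\big(Y_1\,\|\,\mathcal N(0,\mathbf I)\big)-\tfrac12|\bar Y|^2\le\log2.$$
The centred vector $Z=t^{-1/2}\sum_i(Y_i-\bar Y)$ has the same second moment as $Y_1-\bar Y$ and at least the same entropy. It therefore satisfies the same bound. Since $z_{k+1}=z-\gamma\sqrt{\pi/2}\,\bar Y-\sigma Z$, the conditional relative entropy with respect to $\mathcal N(T(z),\sigma^2\mathbf I)$ is at most
$$\log2+\frac t\pi\,\Delta^2,\qquad\Delta=\Big|\sqrt{\pi/2}\,\bar Y-\frac V{|V|}\Big|. \tag{8}$$

*The mean of the update.* Suppose first that $|\hat F-V|\le|V|/2$, so that $|\hat F|\ge\epsilon/16$. Let $\hat e=\hat F/|\hat F|$ and $v=Ju_1$. The sign $\varsigma_1$ can differ from that of $\langle\hat e,v\rangle$ only if $|\langle\hat e,v\rangle|\le8\mu L|v|^2/\epsilon$. This event has probability at most
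$$\Pr\big(|\langle\hat e,v\rangle|\le1/t\big)+\Pr\big(8\mu L|v|^2/\epsilon\ge1/t\big)\le9/t.$$
Since $E[\operatorname{sign}(\langle\hat e,v\rangle)v]=\sqrt{2/\pi}\,\hat e$, the Cauchy–Schwarz inequality in each fixed direction gives $|\bar Y-\sqrt{2/\pi}\,\hat e|\le6/\sqrt t$. Also $|\hat e-V/|V||\le2|\hat F-V|/|V|$. Therefore
$$\Delta\le\frac8{\sqrt t}+\frac{6|\hat F-V|}{|V|}.$$
This inequality also holds when $|\hat F-V|>|V|/2$, because $\Delta\le3$ always. By (7), $E\Delta^2\le Cr/t$. Averaging (8) over $\hat z_k$ and using the convexity of relative entropy completes the proof. $\square$

**Proof of Lemma 5.** Put $\kappa=\epsilon_0/4$. All bounds of the form $b^{\mathcal O(1)}$ below are uniform in $\Phi$.

*Step 1: smoothing $\Phi$.* We average over shifted grids, an idea used by Chen et al. (2009). Extend $\Phi$ to $\mathbb R^b$ by first projecting onto the cube. Let $\eta=\kappa/\lambda_0$ and $\beta(\tau)=\vartheta(8b\operatorname{dist}(\tau,\mathbb Z)-1)$. For $l=1,\dots,2b$, define
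$$\pi_l(a)=\prod_{j=1}^b\beta\Big(\frac{a_j}\eta-\frac l{2b}\Big),\qquad a^{(l)}_j=\eta\Big(\Big\lfloor\frac{a_j}\eta-\frac l{2b}\Big\rfloor+\frac l{2b}\Big).$$
For each coordinate $j$, at most one $l$ gives a factor below one. Hence $\sum_l\pi_l\ge b$. Also, $\pi_l$ vanishes near the discontinuities of $a^{(l)}$. Thus
$$\Psi(a)=\frac{\sum_l\pi_l(a)\Phi(a^{(l)})}{\sum_l\pi_l(a)}$$
is smooth, takes values in $[0,1]^b$, and satisfies $\|\Psi-\Phi\|_\infty\le\kappa$. Its first two derivatives are bounded by $b^{\mathcal O(1)}$, and one value costs $2b$ queries.

Let $G(a)=a-\Psi(a)$. If $\|G(a)\|_\infty\le2\kappa$, then the projection of $a$ onto the cube is an $\epsilon_0$-fixed point. We call such a point $a$ *good*.

*Step 2: the game.* Let $\delta=\kappa^2/(11b)$. An integer $I\ge2$ with $I=b^{\mathcal O(1)}$ is chosen in Step 3. For $1\le j\le b$ and $-I\le i\le I$, the minimiser controls $x_{ji}\in\mathbb R^b$ and the maximiser controls $y_{ji}\in\mathbb R^b$. Put $v_{ji}=x_{ji}-y_{ji}$ and
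$$a_j=\vartheta\Big(\sum_i|v_{ji}|^2-10b\Big),\qquad e_j(a)=\vartheta\big(-G_j(a)/\kappa\big),\qquad H_j=\sum_i\langle G(x_{ji}),v_{ji}\rangle,$$
$$g_0=\sum_je_j(a)H_j+\sum_{j,i}\frac{i\delta}2|v_{ji}|^2.$$
Let $\chi:\mathbb R\to[-2,3]$ be a fixed smooth function that is the identity on $[-1,2]$ and has zero derivative outside $[-2,3]$. Obtain $g$ from $g_0$ by applying $\chi$ to every input coordinate.

Let $\Lambda=b^{\mathcal O(1)}$ satisfy $\Lambda\ge2+\sup|\nabla g|$ for every $\Phi$. Let $P$ be the separable convex function with $P(0)=0$ whose derivative in each coordinate is
$$\nu(\tau)=\Lambda\big[\vartheta(I(\tau-1))-\vartheta(-I\tau)\big].$$
Properties 1 and 2 and the bounds on $n_g$ and $P$ hold for large $c_1$. For the bound on $\langle J\nabla g(s),s\rangle$, note that a partial derivative of $g$ vanishes whenever its coordinate lies outside $[-2,3]$.

*Step 3: the stationarity conditions.* Let $\zeta=\delta/(2I)$, and consider a $\zeta$-stationary point of $g(s)+P(s')-P(s'')$. By the choice of $\Lambda$, all its coordinates lie in $[-1/I,1+1/I]$. In particular, $g=g_0$ nearby and $\|v_{ji}\|_\infty\le2$.

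Fix $j,i$ and drop these indices from $x,y,v$. With $\nu$ acting coordinatewise, stationarity gives
$$\|c_{ji}v+e_jG(x)+e_j\mathrm DG(x)^\top v+\nu(x)\|_\infty\le\zeta, \tag{9}$$
$$\|c_{ji}v+e_jG(x)+\nu(y)\|_\infty\le\zeta, \tag{10}$$
where
$$c_{ji}=i\delta+\Delta_j,\qquad\Delta_j=2\vartheta'\Big(\sum_{i'}|v_{ji'}|^2-10b\Big)\sum_{j'}\partial_je_{j'}(a)H_{j'}.$$
Let $B_0\ge1$ bound $\|G(x)\|_\infty+\|\mathrm DG(x)^\top v\|_\infty$ for $x\in[-1,2]^b$ and $\|v\|_\infty\le2$. We can take $B_0=b^{\mathcal O(1)}$, independently of $I$. We claim that, if $c_{ji}\ne0$,
$$\|v_{ji}\|_\infty\le\frac1I+\frac{e_jB_0+\zeta}{|c_{ji}|}. \tag{11}$$
Consider a coordinate in which $v>1/I$. In that coordinate $x>0$ and $y<1$, so $\nu(x)\ge0\ge\nu(y)$. The claimed bound follows from (9) if $c_{ji}>0$, and from (10) if $c_{ji}<0$. A coordinate with $v<-1/I$ is symmetric.

For fixed $j$, the numbers $c_{ji}$ form an arithmetic progression with spacing $\delta$. At most one of them has modulus below $\delta/2$. Summing (11) over the others gives a harmonic sum, so $|H_j|\le CbB_0^2\delta^{-1}\log I$, whatever $\Delta_j$ is. It follows that $|\Delta_j|\le B_1\log I$, with $B_1=b^{\mathcal O(1)}$ independent of $I$.

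Choose $I=b^{\mathcal O(1)}$ such that $I\delta\ge1+B_1\log I$. Then, for every $j$, at least $1/\delta$ indices $i$ satisfy $|c_{ji}|\le1$.

*Step 4: recovering a fixed point.* Suppose that no $x_{ji}$ is good. We show that $a$ is good.

If $e_j=0$, then (11) gives $\|v_{ji}\|_\infty\le2/I$ for all but at most one $i$. Thus
$$\sum_i|v_{ji}|^2\le4b+\frac{4b(2I+1)}{I^2}\le10b,$$
and so $a_j=0$.

If $e_j=1$, consider an index with $|c_{ji}|\le1$, and suppose that $\|v\|_\infty\le\kappa$. By (10), $\|G(x)+\nu(y)\|_\infty\le2\kappa$. In a coordinate where $\nu(y)>0$, we have $y>1$, and hence $-\kappa\le x-1\le G(x)\le2\kappa$. The case $\nu(y)<0$ is symmetric, and the case $\nu(y)=0$ is immediate. This would make $x$ good. So every such index has $\|v\|_\infty>\kappa$. Therefore $\sum_i|v_{ji}|^2\ge\kappa^2/\delta=11b$, and $a_j=1$.

Now $G_j(a)>0$ would imply $e_j=0$, hence $a_j=0$ and $G_j(a)\le0$. Likewise, $G_j(a)\le-\kappa$ would imply $e_j=1$, hence $a_j=1$ and $G_j(a)\ge0$. Both are contradictions, so $a$ is good.

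Testing $a$ and all the $x_{ji}$ takes $b^{\mathcal O(1)}$ queries. Enlarging $c_1$, so that also $1/B\le\zeta$, proves property 3. $\square$

**Proof of Lemma 6.** Each ratio $|q_i|^2/|q_{i-1}|^2$ has law $\chi^2_w/w$. By Chebyshev's inequality, all these ratios lie within $1\pm\frac1{2\ell}$, except with probability $8\ell^3/w$. This gives $\frac12\le|q_i|^2\le2$.

Since $\langle p_{i-1},q_{i-1}\rangle=|q_\ell|^2$, the component of $p_{i-1}$ along $q_{i-1}$ then has squared length at most $8$. Given $A_1,\dots,A_{i-1}$, the restriction of $A_i$ to $q_{i-1}^\perp$ is independent of $q_i,A_{i+1},\dots,A_\ell$, and hence of $p_i$. The remaining component of $p_{i-1}$ therefore has squared length $|p_i|^2$ times a $\chi^2_{w-1}/w$ variable. Except with a further probability $8\ell^3/w$,
$$|p_{i-1}|^2\le8+\Big(1+\frac1{2\ell}\Big)|p_i|^2\quad\text{for all }i.$$
Thus $|p_i|^2\le2(2+8\ell)\le20\ell$. Together with the Gaussian matrix norm bound, this proves (5).

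For (6), fix the random seed of the procedure and condition on the answers before a given round. Orthonormalise the functionals already applied to each matrix. Gaussian conditioning gives $A_i=\bar A_i+\tilde A_i$, where $\bar A_i$ is the known projection onto their span. The $\tilde A_i$ are independent centred Gaussian matrices, with covariance $1/w$ times the projection onto the orthogonal complement.

Each new orthonormal functional returns an independent $\mathcal N(0,1/w)$ value. So $w\|\bar A_i\|_F^2$ is bounded throughout the run by a chi-squared variable with at most $w/16$ degrees of freedom. Except with probability $4\ell/w$, we therefore have $\|\bar A_i\|\le1/2$ for all $i$ and all rounds.

For the selected vector $v$, put $v_\ell=v$ and $v_{i-1}=\bar A_i^\top v_i$. Then $|v_i|\le2^{i-\ell}|v|$ on this event, and
$$\langle v,q_\ell\rangle=\langle v_0,q_0\rangle+\sum_{i=1}^\ell\langle v_i,\tilde A_iq_{i-1}\rangle.$$
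Given also $\tilde A_1,\dots,\tilde A_{i-1}$, the $i$th summand is a centred Gaussian with variance at most $|v_i|^2|q_{i-1}|^2/w$. Its modulus exceeds $2|v_i||q_{i-1}|\sqrt{\ell/w}$ with probability at most $2e^{-2\ell}\le2/w^2$. After a union bound over rounds and layers,
$$|\langle v,q_\ell\rangle|\le\big(2^{-\ell}+4\sqrt2\sqrt{\ell/w}\big)|v|\le7|v|\sqrt{\ell/w}.$$
The total failure probability is $\mathcal O(\ell^3/w)$, which is at most $1/10$ for large $C$. $\square$

## B Proofs of the Theorems

**Proof of Theorem 1.** Let $p$ be the probability that $|F(z_k)|>\epsilon/4$ for all $k<N$. Modify the chain by using the transition $\mathcal N(T(z),\sigma^2\mathbf I)$ at points with $|F(z)|\le\epsilon/4$. This does not change $p$. By Lemmas 2 and 3, Lemma 1 applies to the modified chain with $\kappa_1=2r$ and $\kappa_2=C_0r$. It gives
$$2\gamma^2p\le\frac{2D^2}N+\frac{2\pi\gamma^2(C_0+2)rN}t.$$
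Hence $p\le\frac1{10}+\frac\pi{100}$.

It remains to check the selection rule. Given $z_k$, there is a variable $X\sim\chi^2_t$ such that
$$\Big|\nu_k-|F(z_k)|\sqrt{X/t}\Big|\le\frac{\mu L}2\Big(\frac1t\sum_i|u_i|^4\Big)^{1/2}.$$
By (3) and Markov's inequality, the right-hand side exceeds $\epsilon/10$ with probability at most $25/t^4\le1/t$. Moreover, $X/t\notin[\frac12,2]$ with probability at most $8/t$. Except with probability $9N/t\le0.045$, neither event occurs in any iteration.

If, in addition, some iterate has $|F(z_k)|\le\epsilon/4$, then the output satisfies
$$|F|\le\sqrt2\Big(\frac{\sqrt2\,\epsilon}4+\frac\epsilon5\Big)<\epsilon.$$
The total failure probability is below $1/3$. Finally, $N=\mathcal O(K)$ and $t=\mathcal O(rK)$. $\square$

**Proof of Theorem 2.**

*Step 1: the instance.* Let $b=\lceil2\ell/c_0\rceil$ and $B=b^{c_1}$. With an absolute constant $C_2\ge1$ fixed in Step 3, put
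$$R=\frac{\sqrt K}{7C_2B^2\ell},\qquad w=\Big\lfloor\frac{rR^4}\ell\Big\rfloor,\qquad\alpha=\frac{40B}{R^2},\qquad\varrho=\frac R{120}\sqrt{\frac w\ell}.$$
For large $c$, the hypothesis $K\ge\ell^c$ ensures that $\ell$ is large, $R\ge1$, $\varrho\ge8R$, and Lemma 6 applies. It also ensures
$$(\ell+1)w+B\le rK^2,\qquad\lfloor w/16\rfloor-1\ge rK^2/\ell^c.$$

Fix $\Phi$, and take $g$ and $P$ from Lemma 5. The minimiser controls $x^0,\dots,x^{\ell-1}\in\mathbb R^w$ and $s'$. The maximiser controls $y^0,\dots,y^\ell\in\mathbb R^w$ and $s''$. The objective does not depend on any remaining coordinates. Define
$$f_0=\alpha\Big[\langle y^0,x^0-Rq_0\rangle+\sum_{i=1}^{\ell-1}\langle y^i,x^i-A_ix^{i-1}\rangle-\langle y^\ell,A_\ell x^{\ell-1}\rangle\Big].$$
Write $v=y^\ell$, and set
$$S=\alpha R^2|q_\ell|^2,\qquad h(v)=-\frac{\langle q_\ell,v\rangle}{R|q_\ell|^2},\qquad\tilde h(v)=\big(1-\vartheta(|v|/\varrho-1)\big)h(v).$$
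Let $\theta(\tau)=1-\vartheta(4\tau-1)$ and $\psi(\tau)=\int_{-\infty}^\tau\vartheta(2\tau'-1)\,d\tau'$. Let $Q$ be the smooth radial function with $Q(0)=0$ and
$$\nabla Q(v)=\frac{C_1B}R\,\vartheta(2|v|/\varrho-1)\frac v{|v|},$$
where $C_1$ is an absolute constant fixed in Step 2. The objective is the smooth function
$$f=f_0+\theta(\tilde h(v))\,g(s)-S\psi(\tilde h(v))-Q(v)+P(s')-P(s'').$$

In Steps 2 and 3 we assume (5). Then $20B\le S\le80B$, and
$$|\nabla h|+|\nabla\tilde h|\le\frac CR,\qquad\|\nabla^2\tilde h\|\le\frac C{R\varrho},\qquad\|\nabla^2Q\|\le\frac{CC_1B}{R\varrho}. \tag{12}$$

*Step 2: the Minty condition.* Define $z^*$ by $x^{i*}=Rq_i$, $y^{i*}=-Rp_i$ and $s^*=0$. By (5), $|z^*|\le7R\ell$. Write $v^*=-Rq_\ell$.

At $z^*$, every block of $J\nabla f_0$ vanishes except the $y^\ell$ block, which equals $\alpha Rq_\ell$. The linear part of $J\nabla f_0$ is skew-symmetric, so
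$$\langle J\nabla f_0(z),z-z^*\rangle=\alpha R\langle q_\ell,v-v^*\rangle=S(1-h(v)).$$
The two terms involving $P$ contribute nonnegatively to the Minty product, by convexity. Hence
$$\begin{aligned}\langle F(z),z-z^*\rangle\ge{}&S(1-h)-\big(\theta'(\tilde h)g-S\psi'(\tilde h)\big)\langle\nabla\tilde h,v-v^*\rangle\\&-\theta(\tilde h)B+\langle\nabla Q,v-v^*\rangle.\end{aligned} \tag{13}$$
We have $|v^*|\le\varrho/4$, and $\nabla Q=0$ for $|v|\le\varrho/2$. The last term of (13) is therefore always nonnegative, and it is at least $C_1B|v|/(2R)$ when $|v|\ge\varrho$.

If $|v|\ge\varrho$, the other terms of (13) sum to at least $-CB|v|/R$, with $C$ independent of $C_1$. Taking $C_1=2C$ makes the right-hand side nonnegative.

If $|v|<\varrho$, then $\tilde h=h$ near $v$, and $\langle\nabla h,v-v^*\rangle=h-1$. The right-hand side of (13) is then at least
$$(1-h)\big(S+\theta'(h)g-S\psi'(h)\big)-\theta(h)B.$$
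For $h\le1/2$, this is at least $\frac12(20B-8B)-B>0$. For $h\ge1/2$, it equals $S(1-h)(1-\psi'(h))$. This is nonnegative because $\psi'\le1$, with equality on $[1,\infty)$. Thus $z^*$ is a Minty solution.

*Step 3: smoothness and effective dimension.* The Hessian of $f_0$ has only a coupling block. This block has operator norm at most $4\alpha\le160B$, and squared Frobenius norm at most $10\alpha^2\ell w\le CB^2r$.

The Hessian of $f-f_0$ consists of three kinds of terms:

- The Hessians of $g$ and $P$, with coefficients of modulus at most one, have total trace norm at most $3B$.
- The terms containing $\nabla\tilde h$ have total rank at most three, and norm at most $CB$.
- The terms containing $\nabla^2\tilde h$ or $\nabla^2Q$ lie in the $v$ block. By (12), they have norm at most $CB/(R\varrho)$. Their trace norm is thus at most $CBw/(R\varrho)\le CB\sqrt{w\ell}/R^2\le CB\sqrt r$.

The third kind does not enter $\nabla^2_{xy}f$. For a large absolute constant $C_2$, we conclude that $f\in\mathcal F(C_2B,7R\ell,r)$.

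Let $\lambda=C_2B^2\epsilon/L$. The function $z\mapsto\epsilon B\lambda f(z/\lambda)$ belongs to $\mathcal F(L,D,r)$, because $7R\ell\lambda=D$. Its $\epsilon$-stationary points correspond to the $(1/B)$-stationary points of $f$. It therefore suffices to bound the cost of finding the latter.

*Step 4: the reduction.* Suppose that an algorithm succeeds on every such instance with probability at least $2/3$, using at most $k\le\lfloor w/16\rfloor-1$ evaluations. Given query access to $\Phi$, sample the matrices $A_i$ and run the algorithm for at most $k$ evaluations on
$$f^\circ=f_0+g(s)-Q(v)+P(s')-P(s'').$$
A value of $f^\circ$ depends on the matrices only through the $\ell$ linear functionals $\langle y^i,A_ix^{i-1}\rangle$. Count the output as one further round. By Lemma 6, with probability at least $9/10$, condition (5) holds, and every query and the output satisfy (6).

Since $\tilde h$ vanishes for $|v|\ge2\varrho$, at all these points
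$$|\tilde h(v)|\le\frac{28\varrho}R\sqrt{\frac\ell w}<\frac14.$$
Thus $f=f^\circ$ near each of them. By induction over the queries, the runs on $f$ and $f^\circ$ with the same seed coincide.

The probability that (5) holds and the run on $f$ fails is at most $1/3$. So, with probability at least $\frac9{10}-\frac13>\frac12$, the output is a $(1/B)$-stationary point of $f^\circ$. Its $s$ component is then a $(1/B)$-stationary point of $g(s)+P(s')-P(s'')$, and Lemma 5 produces an $\epsilon_0$-fixed point.

This procedure works for every $\Phi$. Its number of queries to $\Phi$ is at most
$$(k+1)B\le2^\ell B<2^{2\ell}\le2^{c_0b},$$
which contradicts Lemma 4. Hence more than $\lfloor w/16\rfloor-1\ge rK^2/\ell^c$ evaluations are needed. $\square$
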